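\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{axiom}{Axiom}
\newtheorem{remark}{Remark}

\def\calB{\mathcal{B}}
\def\calC{\mathcal{C}}

\begin{document}
\title{Monotone Committees and Network Communities:\\ A Min--Max Theorem of Social Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borgs, Chayes, Marple and Teng define a community as a set whose members elect themselves, and ask which aggregation functions make such fixed points obey their axioms. We study the cost of one of these axioms, Monotonicity, without assuming anything about how votes are counted.

Consider a rule that selects a set of winners from $N$ arbitrary strict rankings of $m$ candidates. Call it \emph{independent} if its output does not change when only comparisons between losers change. Every monotone rule is independent. Suppose that each candidate has a non-empty coalition of backers, and must win whenever they all rank it first. We prove that the least worst-case number of winners of an independent rule equals the least number of voters who meet every coalition. Thus it is optimal to appoint a fixed set of voters and select their favorites.

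In particular, if $k<N$ and $m\ge\binom Nk$, every independent rule with at most $k$ winners sometimes rejects the first choice of all but $k$ voters. By the same method, if $N\ge 2m$, every independent rule that never rejects a Condorcet winner sometimes selects at least half of the candidates. Both bounds are tight. For networks, we deduce that no monotone community rule can always provide a unique minimal way of enlarging a clique of at least $4k+2$ members by at most $k$ of $2k+1$ applicants while never passing over a Condorcet winner. The proofs replace the Condorcet cycle by a signed sum of profiles indexed by rooted forests.
\end{abstract}

\section{Introduction: Drawing the Boundary of a Community}

Any method for identifying communities has to decide where a community stops. In the framework of Borgs, Chayes, Marple and Teng \cite{BCMT}, the members take this decision by voting. The decision is therefore exposed to Condorcet's paradox, since the people near the boundary may defeat one another in a cycle. The voting rules examined in \cite{BCMT} respond in two ways:
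\begin{itemize}
\item {\bf Cut through the cycle}: The Borda count and the rule of Balcan \emph{et al.} \cite{B3CT} separate the candidates by their scores. Whether a set is a community can then depend on how outsiders compare with other outsiders, and the {\sf Monotonicity} axiom fails.
\item {\bf Declare a tie}: The harmonious rule of \cite{BCMT} never separates two candidates on a common majority cycle. It satisfies {\sf Monotonicity}, but a single tie may contain the whole network.
\end{itemize}

One may hope for a compromise, namely a monotone rule that respects majorities and absorbs the cycles by admitting a few extra people. The theorem of Muller and Satterthwaite \cite{MS} does not exclude this, as it concerns a single winner. Recent work even encourages the hope. Every election has a set of at most five candidates such that no majority prefers one outsider to all of them \cite{CLRVW,NSL}.

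In this paper, we show that no bounded number of extra seats is enough. For a general family of requirements, we determine exactly how many are needed.

\subsection{Preference Networks and Selection Rules}

We first recall the setting of \cite{B3CT,BCMT}. Write $L(V)$ for the set of strict linear orders on a finite set $V$. A \emph{preference network} $A=(V,\Pi)$ assigns a ranking $\pi_s\in L(V)$ to every $s\in V$. A \emph{community rule} $\calC$ assigns to each network a family $\calC(A)$ of non-empty subsets of $V$. A \emph{clique} is a set whose members all rank that set ahead of everyone else.

An \emph{aggregation function} $F$ turns the rankings of any non-empty finite set of voters into an ordered partition of the candidates. A non-empty set is a \emph{cut} of an ordered partition if each of its elements is strictly ahead of each non-element. The \emph{fixed-point rule} $\calC_F$ accepts $S$ when $S$ is a cut of $F(\Pi_S)$, where $\Pi_S=(\pi_s)_{s\in S}$. We use only one of the eight axioms of \cite{BCMT}.

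\begin{axiom}[{\sf Monotonicity (Mon)}]
Let $S\in\calC(V,\Pi)$. If $u\succ_{\pi_s}v$ implies $u\succ_{\pi'_s}v$ for all $s,u\in S$ and $v\in V$, then $S\in\calC(V,\Pi')$.
\end{axiom}

To isolate the vote on the boundary, fix a set $I$ of $N\geq 1$ voters and a set $U$ of $m\geq 1$ candidates. A \emph{profile} is any element of $L(U)^I$. For $T\subseteq U$, write $\Pi\sim_T\Pi'$ if each voter orders each pair of candidates that meets $T$ in the same way in $\Pi$ and in $\Pi'$.

\begin{definition}[Selection Rules]
A \emph{selection rule} $f$ maps every profile to a non-empty subset of $U$. Its \emph{width} is $\max_\Pi|f(\Pi)|$. The rule is
\begin{itemize}
\item \emph{monotone} if $f(\Pi')=f(\Pi)$ whenever $t\succ_{\pi_i}v$ implies $t\succ_{\pi'_i}v$ for all $i\in I$, $t\in f(\Pi)$ and $v\in U$;
\item \emph{independent} if $f(\Pi')=f(\Pi)$ whenever $\Pi\sim_{f(\Pi)}\Pi'$.
\end{itemize}
\end{definition}

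The first condition is {\sf Mon} for selection rules, and coincides with Brandt's set-monotonicity \cite{Brandt}. It implies the second, which is known as independence of unchosen alternatives \cite{Laslier,Brandt}. We assume no symmetry among voters or candidates, so a rule may break ties by names.

For a non-empty $J\subseteq I$, the \emph{oligarchic rule} $f_J$ selects the first choices of the voters in $J$. It is monotone and has width at most $|J|$.

\subsection{Highlights of the Paper}

\subsubsection*{A min--max theorem}

We ask very little of a rule: certain coalitions should be able to secure one seat for their common favorite.

\begin{definition}[Backing Systems]
A \emph{backing system} $\calB=(B_v)_{v\in U}$ gives each candidate a non-empty set $B_v\subseteq I$. Candidate $v$ is \emph{nominated} at a profile if every voter in $B_v$ ranks $v$ first. A selection rule \emph{honors} $\calB$ if it always selects all nominated candidates. We write $\tau(\calB)$ for the least size of a set of voters that meets every $B_v$.
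\end{definition}

Without independence, the least width of a rule that honors $\calB$ is the largest number of candidates with pairwise disjoint sets of backers. For example, width one suffices if every $B_v$ is a strict majority. Our main result, Theorem~\ref{thm:minmax}, is the identity
\[
\min\{\text{width of } f \;:\; f\text{ is independent and honors }\calB\}=\tau(\calB).
\]
An oligarchic rule attains the minimum. Independence thus turns a packing number into a covering number.

\subsubsection*{The cost of respecting majorities}

The min--max theorem and its proof give three tight bounds.
\begin{enumerate}
\item If $1\le k<N$ and $m\ge\binom Nk$, every independent rule of width at most $k$ sometimes rejects the first choice of $N-k$ voters (Corollary~\ref{cor:quota}).
\item If $N\ge2m$, the least width of an independent rule that never rejects a Condorcet winner is $\lceil m/2\rceil$ (Theorem~\ref{thm:condorcet}). In this sense nothing improves on pairing off the candidates and holding one round of duels.
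\item If $m$ is large enough in terms of $N$, the least width of an independent rule that always returns a Condorcet winning set is $\lceil N/2\rceil$, whereas five suffices for unrestricted rules. The same holds for Maskin monotonic rules, so the lower bound applies to every rule that is implementable in Nash equilibrium (Theorem~\ref{thm:cws}).
\end{enumerate}

\subsubsection*{Consequences for communities}

The first basic question of \cite{BCMT} is whether aggregation can produce communities that obey the axioms. The two impossibility theorems there concern {\sf Group Stability}, and treat weighted scoring schemes and functions satisfying independence of irrelevant alternatives. On the positive side, the clique rule satisfies all the axioms \cite{BCMT}. Zeng \emph{et al.} \cite{Zeng} later gave an efficiently enumerable rule with overlapping communities for the six axioms of the conference version of \cite{BCMT}.

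Section~\ref{sec:communities} exhibits a limitation shared by all rules satisfying {\sf Mon}. Suppose that a clique of $N\ge4k+2$ members considers $2k+1$ applicants. We show that for some preferences, the rule offers no way of admitting between one and $k$ of them, or it offers two different minimal ways, or it passes over the Condorcet winner. This applies to $\calC_F$ for an arbitrary aggregation function $F$. Under two common invariance conditions on $F$, we also obtain lower bounds on the size of its ties.

\subsubsection*{Earlier work and the method of proof}

The case of width one is classical. If the coalitions have no common voter, a Condorcet cycle can be built from them, as in Nakamura's theorem \cite{Nakamura} and in the usual proofs of Arrow's theorem \cite{Arrow}. Impossibility theorems for set-valued rules have been derived from several forms of strategyproofness \cite{DS,Benoit,BBL,Small}. Our hypotheses are different, in that we make no assumption on incentives or efficiency and bound the number of winners instead.

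The closest quantitative results we know concern \emph{stable} tournament solutions \cite{BBSS}. Among these, the bipartisan set, which selects half of the candidates on average, was recently shown to be the most discriminating \cite{BP}. Such solutions are invariant under renaming and are consistent across different candidate sets. Theorem~\ref{thm:condorcet} is a worst-case bound that needs neither property.

The argument for one winner does not extend directly. It would call for an election in which every set of $k$ candidates is defeated by a majority, and for $k\ge5$ no such election exists \cite{NSL}. We construct instead a formal sum of elections, with positive and negative integer weights that add up to one, in which every undefeated small set cancels out. Two ideas from elsewhere guided the construction. Using a signed measure to refute a polynomial identity is the method of designs in proof complexity \cite{Buss}. Summing over rooted forests so that each leaf telescopes is modeled on the forest--root formula of Brydges and Imbrie \cite{BI}. We use no result from either source.

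\section{A Signed Condorcet Paradox}\label{sec:signed}

In this section, we build the formal sum from which all our lower bounds follow.

\subsection{Panels and Local Functions}

A \emph{panel system} is a finite family $(P_e)_{e\in E}$ of subsets of $U$ whose union is $U$. Let $\rho$ be the least number of panels that cover $U$. A \emph{panel profile} $\omega=(\omega_e)_{e\in E}$ consists of a linear order on each panel. We write such an order as a word, with the best candidate first. A candidate \emph{sweeps} $\omega$ if it comes first in every panel that contains it.

As before, $\omega\sim_T\omega'$ means that in each panel, each pair that meets $T$ is ordered in the same way. A real function on profiles, or on panel profiles, is \emph{$T$-local} if it is constant on the classes of $\sim_T$. Products of $T$-local functions are $T$-local, and a $T$-local function is $R$-local for all $R\supseteq T$. We extend functions linearly to formal combinations of panel profiles.

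\begin{theorem}[Signed Paradox]\label{thm:signed}
For every panel system there is an integer combination $Z$ of panel profiles, with coefficients summing to $1$, that has the following property. If $|T|<\rho$, and $g$ is a $T$-local function that vanishes on every panel profile swept by a candidate outside $T$, then $g(Z)=0$.
\end{theorem}

\subsection{Forests}

Choose real numbers $a_{v,e}$, one for each $e\in E$ and $v\in P_e$, that are linearly independent over $\mathbb Q$. We think of $a_{v,e}$ as the initial score of $v$ in panel $e$. A candidate may be lifted, by the same amount in all its panels, until it ties with another candidate in one of them. A forest records these ties.

\begin{definition}[Admissible Forests]
A \emph{forest} on $W\subseteq U$ either declares $v\in W$ to be a \emph{root}, or gives it a \emph{parent} $p(v)\in W-\{v\}$ and a \emph{label} $\ell(v)\in E$ with $v,p(v)\in P_{\ell(v)}$. Following parents must always lead to a root. Roots have no label. The \emph{lift} $h$ is defined by $h(v)=0$ at the roots and
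\[
h(v)+a_{v,\ell(v)}=h(p(v))+a_{p(v),\ell(v)}
\]
elsewhere. The \emph{score} of $v\in W\cap P_e$ in panel $e$ is $x_e(v)=h(v)+a_{v,e}$. The forest is \emph{admissible} if, for every non-root $v$, we have $h(v)>0$ and $p(v)$ does not have the label $\ell(v)$.
\end{definition}

Consider an admissible forest on $W$. An \emph{$e$-anchor} is an element of $W\cap P_e$ that does not have label $e$. Its \emph{$e$-block} consists of the anchor and those of its children that have label $e$. By admissibility, the $e$-blocks partition $W\cap P_e$. The score $x_e$ is constant on each of them.

\begin{lemma}\label{lem:generic}
Different $e$-blocks have different scores.
\end{lemma}
\begin{proof}
Let $u\ne u'$ be $e$-anchors, named so that $u$ is not an ancestor of $u'$. Any lift $h(w)$ is an integer combination of numbers $a_{y,d}$ in which $y$ is $w$ or an ancestor of $w$. Hence $a_{u,e}$ does not occur in $x_e(u')$. The lift $h(u)$ is zero or involves $u$ only through the term $-a_{u,\ell(u)}$, and $\ell(u)\neq e$. So $a_{u,e}$ has coefficient $1$ in $x_e(u)$. Linear independence gives $x_e(u)\ne x_e(u')$.
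\end{proof}

We now resolve each tie with signs. Integer combinations of words are multiplied by concatenation. For such a combination $X$ and a candidate $c$, put
\[
D_cX=cX-Xc.
\]
Fix a reference order on $U$. To a block whose anchor is $u$ and whose other elements are $c_1,\dots,c_r$ in the reference order, we attach the expression
\[
D_{c_r}\cdots D_{c_1}u .
\]
This is an integer combination of orderings of the block, and equals $u$ if $r=0$.

Given an admissible forest $\Phi$, multiply the expressions of its $e$-blocks in decreasing order of score. The result $Z_e(\Phi)$ is a combination of orderings of $W\cap P_e$. Let $Z(\Phi)=\bigotimes_{e\in E}Z_e(\Phi)$. In other words, we choose one ordering for each panel in all possible ways and multiply the coefficients. Finally, define the finite sum
\[
Z=\sum_{\Phi\text{ admissible on }U}Z(\Phi).
\]

\subsection{Cancellation}

\begin{lemma}\label{lem:invisible}
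Let $g$ be $T$-local, and consider one block of an admissible forest $\Phi$ on $U$.
\begin{enumerate}
\item[(i)] If the block has at least two elements and is disjoint from $T$, then $g(Z(\Phi))=0$.
\item[(ii)] If no element of the block other than its anchor lies in $T$, then applying its operators $D_c$ in a different order does not change $g(Z(\Phi))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Exchanging two adjacent candidates $c,d\notin T$ in one panel does not affect $g$. So $g$ vanishes on any tensor product in which the factor of some panel is a sum of terms $X(cd-dc)Y$. In case (i), the innermost expression $D_{c_1}u=c_1u-uc_1$ puts the factor in this form. For (ii), it suffices to exchange two consecutive operators, and
\[
D_cD_dX-D_dD_cX=(cd-dc)X-X(cd-dc).
\]
The difference keeps the required form when the remaining operators are applied and the other blocks are multiplied in.
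\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signed}]
The forest consisting only of roots contributes one panel profile with coefficient $1$. Every other forest involves an operator $D_c$, so its coefficients sum to $0$. Hence the coefficients of $Z$ sum to $1$.

Let $T$ and $g$ be as in the theorem. The \emph{$T$-data} of a forest specifies which elements of $T$ are roots, and the parent and label of every other element of $T$. We fix the $T$-data of some admissible forest on $U$, and show that the admissible forests with these data contribute $0$ in total to $g(Z)$.

\medskip\noindent{\bf Step 1: Choosing a free candidate.}
For a non-root $t\in T$, let $e_t=\ell(t)$. For a root $t\in T$, let $e_t$ be any panel containing $t$. Since $|T|<\rho$, some candidate $v$ lies in none of the panels $P_{e_t}$. Fix such a $v$, depending only on the $T$-data. Then $v\notin T$, and $v$ is not the parent of an element of $T$. Moreover,
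\begin{equation}\label{eq:free}
\text{if } v\in P_e,\text{ then no element of }T\text{ has label }e.
\end{equation}

\noindent{\bf Step 2: Forests in which $v$ has a child.}
Suppose that $v$ has a child with label $e$. Then $v\in P_e$, and $v$ is an $e$-anchor by admissibility. Its $e$-block has at least two elements, and is disjoint from $T$ by \eqref{eq:free}. By Lemma~\ref{lem:invisible}(i), the forest contributes $0$.

\medskip\noindent{\bf Step 3: Forests in which $v$ has no child.}
Deleting $v$ from such a forest changes no other lift, and leaves an admissible forest $\Psi$ on $U-\{v\}$ with the same $T$-data. Fix $\Psi$. For each panel $e$ containing $v$ and each $e$-anchor $u$ of $\Psi$, put
\[
\theta(u,e)=x_e(u)-a_{v,e}.
\]
There are exactly two kinds of admissible forests that extend $\Psi$ by a childless $v$. In the forest $\Psi_0$, the candidate $v$ is a root. For each pair $(u,e)$ with $\theta(u,e)>0$, there is a forest $\Psi_{u,e}$ in which $v$ has parent $u$, label $e$ and lift $\theta(u,e)$.

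The numbers $\theta(u,e)$ are non-zero and pairwise distinct. Indeed, no score of $\Psi$ involves any $a_{v,d}$. So $a_{v,e}$ has coefficient $-1$ in $\theta(u,e)$, and does not occur in $\theta(u',e')$ if $e'\ne e$. For $e'=e$, distinctness follows from Lemma~\ref{lem:generic}.

\medskip\noindent{\bf Step 4: Telescoping.}
Let $s\ge0$ be different from all $\theta(u,e)$. Define $Y(s)$ from $Z(\Psi)$ by inserting $v$, in every panel $e$ that contains it, as a block of its own with score $s+a_{v,e}$. Then $Y(0)=Z(\Psi_0)$, and $Y(s)$ changes only when $s$ crosses one of the numbers $\theta(u,e)$.

Consider the crossing of $\theta=\theta(u,e)>0$, and let $X$ be the expression of the $e$-block of $u$ in $\Psi$. The only change is that $Xv$ becomes $vX$ in panel $e$. Hence the jump $Y(\theta+)-Y(\theta-)$ has $D_vX$ in this place. In every other panel $d$ containing $v$, it has $v$ as a block of its own with score $\theta+a_{v,d}$. This is $Z(\Psi_{u,e})$, except that $D_v$ is applied last instead of in its reference position. By \eqref{eq:free}, Lemma~\ref{lem:invisible}(ii) applies to this block, and so
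\[
g(Z(\Psi_{u,e}))=g(Y(\theta+))-g(Y(\theta-)).
\]
Summing over all crossings, we obtain, for $s$ sufficiently large,
\[
g(Z(\Psi_0))+\sum_{(u,e):\,\theta(u,e)>0}g(Z(\Psi_{u,e}))=g(Y(s)).
\]
For large $s$, every panel profile that occurs in $Y(s)$ is swept by $v$. As $v\notin T$, the right-hand side is $0$. Summing over $\Psi$, and then over the $T$-data, gives $g(Z)=0$.
\end{proof}

\section{The Width of Independent Rules}\label{sec:width}

We return to profiles of complete rankings. Recall that a \emph{Condorcet winner} is a candidate who is preferred to each other candidate by a strict majority.

\subsection{From Panels to Elections}

Fix $k\ge1$. We consider two settings, each with its own notion of an \emph{entitled} candidate.
\begin{itemize}
\item[(B)] We are given a backing system with $\tau(\calB)>k$. A candidate is entitled if it is nominated.
\item[(C)] We have $m\ge2k+1$ and $N\ge2m$. A candidate is entitled if it is the Condorcet winner.
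\end{itemize}
Call a real function on $L(U)^I$ \emph{$T$-fair} if it is $T$-local and vanishes at every profile that has an entitled candidate outside $T$.

\begin{lemma}[Obstruction Lemma]\label{lem:obstruction}
In both settings, the constant function $1$ is not a linear combination of functions each of which is $T$-fair for some $T$ with $|T|\le k$.
\end{lemma}
\begin{proof}
We give a panel system with $\rho>k$ and a map $\omega\mapsto\Pi(\omega)$ with two properties. First, $\omega\sim_T\omega'$ implies $\Pi(\omega)\sim_T\Pi(\omega')$ for every $T$. Second, a candidate that sweeps $\omega$ is entitled at $\Pi(\omega)$. This suffices. Indeed, if $g$ is $T$-fair and $|T|\le k$, then $\omega\mapsto g(\Pi(\omega))$ takes the value $0$ at $Z$ by Theorem~\ref{thm:signed}, whereas the constant function $1$ takes the value $1$.

In setting (B), take one panel $P_i=\{v:i\in B_v\}$ for each voter $i$. A set of panels covers $U$ exactly when the corresponding voters meet every $B_v$, so $\rho=\tau(\calB)$. In $\Pi(\omega)$, voter $i$ lists $\omega_i$ and then $U-P_i$ in the reference order. Both properties are immediate.

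In setting (C), take all two-element subsets of $U$ as panels. Then $\rho=\lceil m/2\rceil>k$, and a panel profile $\omega$ is a tournament. We realize it by a variant of McGarvey's construction \cite{McGarvey}. Identify $U$ with $\mathbb Z_m$. For each $j\in\mathbb Z_m$, partition $U$ into the classes $\{u,j-u\}$, which have one or two elements, and assign two voters to $j$. The first lists these classes in a fixed order, and the second lists them in the opposite order. Both arrange each two-element class as $\omega$ does. The other $N-2m$ voters have fixed rankings that come in mutually reversed pairs, with at most one left over.

Each voter's comparison of $u$ and $v$ is either fixed or copied from $\omega_{\{u,v\}}$, which gives the first property. The two voters assigned to $j$ disagree on $u$ and $v$ unless $j=u+v$, and in that case both follow $\omega$. One leftover voter cannot cancel a margin of two. So the strict majority relation of $\Pi(\omega)$ is $\omega$, which gives the second property.
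\end{proof}

\subsection{The Min--Max Theorem}

\begin{theorem}[Min--Max]\label{thm:minmax}
For every backing system $\calB$, the least width of an independent selection rule that honors $\calB$ is $\tau(\calB)$. It is attained by an oligarchic rule, which is monotone.
\end{theorem}
\begin{proof}
If $J$ meets every $B_v$, then a nominated candidate is the first choice of some voter in $J$. So $f_J$ honors $\calB$.

Conversely, suppose that $f$ is independent, honors $\calB$, and has width $k<\tau(\calB)$. Let $g_T$ be the indicator function of the event $f(\Pi)=T$. It is $T$-local by independence, and it vanishes whenever a candidate outside $T$ is nominated. But $\sum_{|T|\le k}g_T=1$, contradicting Lemma~\ref{lem:obstruction}.
\end{proof}

\begin{corollary}\label{cor:quota}
Let $1\le k<N$, and let $f$ be an independent rule of width at most $k$.
\begin{enumerate}
\item If $m\ge\binom Nk$, then $f$ sometimes rejects a candidate ranked first by at least $N-k$ voters. The number $N-k$ cannot be increased.
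\item Let $0<\varepsilon<1$ and $b=\lceil2k/\varepsilon\rceil$. If $N\ge b$ and $m\ge\binom bk$, then $f$ sometimes rejects a candidate ranked first by at least $(1-\varepsilon)N$ voters.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, let the sets $B_v$ run through all subsets of $I$ of size $N-k$, with repetitions if necessary. No $k$ voters meet them all, so $f$ does not honor this system. On the other hand, $f_J$ with $|J|=k$ selects every candidate ranked first by more than $N-k$ voters.

For the second part, split $I$ into $b$ non-empty groups of size at most $\lceil N/b\rceil\le2N/b$. Let the sets $B_v$ run through the complements of all unions of $k$ groups. Each has at least $(1-\varepsilon)N$ voters. Any $k$ voters lie in a union of $k$ groups, so again $\tau(\calB)>k$.
\end{proof}

\subsection{Condorcet Winners and Condorcet Winning Sets}

If the rule has to protect Condorcet winners, linearly many voters and candidates already force the bound.

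\begin{theorem}[Half of the Candidates]\label{thm:condorcet}
Let $N\ge2m$. Among the independent selection rules that select the Condorcet winner whenever there is one, the least width is $\lceil m/2\rceil$. It is attained by a monotone rule.
\end{theorem}
\begin{proof}
Suppose that such a rule has width $k<\lceil m/2\rceil$. Then $m\ge2k+1$, so we are in setting (C). The indicators of the events $f(\Pi)=T$ with $|T|\le k$ are $T$-fair and sum to $1$, contradicting Lemma~\ref{lem:obstruction}.

For the upper bound, fix a partition of $U$ into pairs and at most one singleton. Select the singleton, and select the majority winner of each pair, breaking ties by the reference order. A Condorcet winner is always selected. The rule is monotone, because a candidate that loses no vote against its partner still wins its duel.
\end{proof}

\begin{remark}
The lower bounds in Theorems~\ref{thm:minmax} and \ref{thm:condorcet} also hold for randomized rules, provided that the probability of returning $T$ is $T$-local and that entitled candidates are selected with probability one. Here the width is the largest size returned with positive probability. In the proofs, we replace each indicator by the corresponding probability.
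\end{remark}

A non-empty $T\subseteq U$ is a \emph{Condorcet winning set} if there is no $v\notin T$ whom a strict majority ranks above every element of $T$. Up to the treatment of exact ties, this notion is due to Elkind, Lang and Saffidine \cite{ELS}. Every profile has such a set of size at most six \cite{CLRVW}, and in fact at most five \cite{NSL}.

A selection rule is \emph{Maskin monotonic} if $t\in f(\Pi)$ implies $t\in f(\Pi')$ whenever $t\succ_{\pi_i}v$ implies $t\succ_{\pi'_i}v$ for all $i$ and $v$. This condition is necessary for implementation in Nash equilibrium \cite{Maskin}. It does not imply independence, but the Obstruction Lemma is flexible enough to cover it.

\begin{theorem}\label{thm:cws}
Let $N\ge3$ and $m\ge\binom{N}{\lfloor N/2\rfloor+1}$. If $f$ always returns a Condorcet winning set, and is independent or Maskin monotonic, then its width is at least $\lceil N/2\rceil$. Some rule with all three properties has this width.
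\end{theorem}
\begin{proof}
Let the sets $B_v$ run through all coalitions of size $\lfloor N/2\rfloor+1$, so that $\tau(\calB)=\lceil N/2\rceil$. A Condorcet winning set contains every nominated candidate. The independent case therefore follows from Theorem~\ref{thm:minmax}.

Suppose that $f$ is Maskin monotonic and has width $k<\tau(\calB)$. The indicator $y_v$ of the event $v\in f(\Pi)$ is $\{v\}$-local. The indicator $w_T$ of the event that $T$ is a Condorcet winning set is $T$-local. Since $f(\Pi)$ is always such a set,
\[
1=\sum_{T\ne\emptyset}w_T\prod_{t\in T}y_t\prod_{v\notin T}(1-y_v)
 =\sum_{\emptyset\ne T\subseteq R\subseteq U}(-1)^{|R-T|}\,w_T\prod_{r\in R}y_r .
\]
The terms with $|R|>k$ vanish identically. Each remaining term is $R$-local. It vanishes when a candidate outside $R$ is nominated, because then $w_T=0$. So each remaining term is $R$-fair, contradicting Lemma~\ref{lem:obstruction}.

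Finally, take $f_J$ with $|J|=\lceil N/2\rceil$. It is independent and Maskin monotonic. Only the $\lfloor N/2\rfloor$ voters outside $J$ can rank a loser above all of its winners.
\end{proof}

\section{Monotone Community Rules}\label{sec:communities}

We now apply these results to preference networks. Section~\ref{sec:enlarge} treats arbitrary community rules. Section~\ref{sec:ties} treats the aggregation function behind a fixed-point rule.

\subsection{Enlarging a Clique}\label{sec:enlarge}

Let $V$ be the disjoint union of a set $K$ of $N$ \emph{incumbents} and a set $U$ of $m$ \emph{applicants}. Fix an order on $K$, and fix the applicants' own rankings of $V$ in any way. For $\Pi\in L(U)^K$, let $A(\Pi)$ be the network in which each $i\in K$ lists $K$ in the fixed order, followed by $U$ in the order $\pi_i$. Thus $K$ is always a clique.

Given a community rule $\calC$, a \emph{$k$-admission} at $\Pi$ is a set $T\subseteq U$ such that $1\le|T|\le k$ and $K\cup T\in\calC(A(\Pi))$.

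\begin{theorem}[Impossibility of Small Admissions]\label{thm:admission}
Let $\calC$ satisfy {\sf Mon}, and let $k\ge1$, $m\ge2k+1$ and $N\ge2m$. Then there is a profile $\Pi$ at which at least one of the following holds:
\begin{enumerate}
\item[(i)] there is no $k$-admission;
\item[(ii)] there are two different inclusion-minimal $k$-admissions;
\item[(iii)] $\Pi$ has a Condorcet winner, and some minimal $k$-admission omits it.
\end{enumerate}
If instead $1\le k<N$ and $m\ge\binom Nk$, the same holds with the Condorcet winner in (iii) replaced by an applicant whom at least $N-k$ incumbents prefer to all other applicants.
\end{theorem}
\begin{proof}
For $1\le|T|\le k$, let $c_T(\Pi)$ indicate that $T$ is a $k$-admission. If $\Pi\sim_T\Pi'$, then every individual orders every pair that meets $K\cup T$ in the same way in $A(\Pi)$ and $A(\Pi')$. Applying {\sf Mon} in both directions, we see that $c_T$ is $T$-local. Hence so is
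\[
g_T=c_T\prod_{\emptyset\ne R\subsetneq T}(1-c_R),
\]
which indicates that $T$ is a minimal $k$-admission. If neither (i) nor (ii) ever holds, then $\sum_Tg_T=1$. If (iii) never holds, then each $g_T$ is $T$-fair in setting (C). Together, these contradict Lemma~\ref{lem:obstruction}. For the last statement, use setting (B) with all coalitions of size $N-k$.
\end{proof}

The theorem fails without {\sf Mon}, since a rule could admit just the Condorcet winner, or a default applicant if there is none. The threshold $2k+1$ is also sharp. For $m=2k$, let $f$ be the pairing rule of Theorem~\ref{thm:condorcet}, applied to the incumbents' rankings of $U$. The rule on $V$ whose only community is the union of $K$ and the output of $f$ satisfies {\sf Mon} and avoids all three cases.

For fixed-point rules, case (ii) is a failure of stability. Following \cite{BCMT}, call a community $S$ of $\calC_F$ \emph{$\delta$-strong} if $S$ remains a cut when $F$ aggregates the rankings of any $R\subseteq S$ with $|R|\ge(1-\delta)|S|$.

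\begin{corollary}\label{cor:fixed}
Let $F$ be any aggregation function such that $\calC_F$ satisfies {\sf Mon}. Let $k\ge1$, $N\ge4k+2$ and $\delta=k/(N+k)$. There is a network with $N+2k+1$ individuals and a clique $K$ of size $N$ in which the communities $S\supsetneq K$ of size at most $N+k$ behave in at least one of the following ways:
\begin{enumerate}
\item[(i)] there are none;
\item[(ii)] one of them is not $\delta$-strong;
\item[(iii)] one of them omits an applicant whom a strict majority of $K$ prefers to each other applicant.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:admission} with $m=2k+1$. Each community $S$ in question has $|K|\ge(1-\delta)|S|$. If all of them are $\delta$-strong, they are all cuts of the single ordered partition that $F$ assigns to the rankings of $K$. They are then nested, which excludes case (ii) of the theorem.
\end{proof}

\subsection{Ties of Aggregation Functions}\label{sec:ties}

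As in \cite{BCMT}, an aggregation function is understood to be defined for every finite set of candidates.

\begin{definition}[Regular Aggregation]
An aggregation function is \emph{regular} if
\begin{enumerate}
\item renaming the candidates by a bijection renames its output accordingly; and
\item placing a new candidate at the top of every ranking adds that candidate as a class of its own at the top of the output, and changes nothing else.
\end{enumerate}
\end{definition}

The Borda count, Copeland's method and the harmonious aggregation function of \cite{BCMT} are regular. So are the functions obtained from them by letting a designated voter break ties. For a fixed electorate $I$ and candidate set $U$, let $\operatorname{top}_F$ be the selection rule that returns the first class of $F(\Pi)$. Its width is the size of the largest tie for first place.

\begin{theorem}\label{thm:ties}
Let $F$ be regular, and suppose that $\calC_F$ satisfies {\sf Mon}.
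\begin{enumerate}
\item If $\operatorname{top}_F$ honors a backing system $\calB$, then $F$ sometimes ties at least $\tau(\calB)$ candidates for first place.
\item If $N\ge2m$ and $\operatorname{top}_F$ never omits a Condorcet winner, then $F$ sometimes ties at least $\lceil m/2\rceil$ candidates for first place.
\end{enumerate}
\end{theorem}
\begin{proof}
Both bounds are at most $N$, so we may assume that $\operatorname{top}_F$ has width at most $N$. By Theorems~\ref{thm:minmax} and \ref{thm:condorcet}, it is then enough to show that $\operatorname{top}_F$ is independent.

Fix $T\subseteq U$ with $1\le|T|\le N$, and let $c_T(\Pi)$ indicate that $T$ is a cut of $F(\Pi)$. Place a set $W$ of $N-|T|$ new candidates, in a fixed order, at the top of every ranking. Rename the candidates by a fixed bijection from $W\cup U$ to a set $V\supseteq I$ that maps $W\cup T$ onto $I$. Give the elements of $V-I$ arbitrary fixed rankings. This turns $\Pi$ into a preference network on $V$. By regularity, $I$ is a community of $\calC_F$ in this network exactly when $c_T(\Pi)=1$. So {\sf Mon} implies that $c_T$ is $T$-local.

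The first class of an ordered partition is its unique minimal cut. Hence the indicator of $\operatorname{top}_F(\Pi)=T$ is $c_T\prod_{\emptyset\ne R\subsetneq T}(1-c_R)$, which is $T$-local.
\end{proof}

If voters and candidates are both treated symmetrically, a cyclic profile already forces a large tie. Theorem~\ref{thm:ties} shows that giving up the symmetry among voters does not remove the problem. In particular, no regular refinement of the harmonious aggregation function keeps {\sf Mon} and has ties of bounded size.

\section{Remarks}

We close with the scope of these results and some questions that they leave open.

\subsubsection*{The Number of Candidates}

Theorem~\ref{thm:condorcet} needs only $2k+1$ candidates to defeat a rule of width $k$. Corollary~\ref{cor:quota} reaches a stronger conclusion, but for fixed $\varepsilon$ it uses a number of candidates that is exponential in $k$. We do not know whether polynomially many candidates suffice to make every independent rule of width $k$ reject the first choice of a majority. Theorem~\ref{thm:minmax} does not settle this, because it gives each candidate a single coalition of backers.

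\subsubsection*{Typical Preferences}

Our bounds concern the worst case over all strict rankings, and typical profiles can be much easier. For example, scan the candidates in a fixed order, and keep each one that defeats all those kept so far. This rule is monotone and never rejects a Condorcet winner. On a uniformly random tournament it keeps $O(\log m)$ candidates in expectation. It would be useful to know which restricted classes of preference networks escape Theorem~\ref{thm:admission}.

\subsubsection*{The Other Axioms}

Since our lower bounds use no axiom besides {\sf Mon}, Theorem~\ref{thm:admission} applies to every rule that satisfies all eight axioms of \cite{BCMT}. It does not say that such rules fail to exist. The clique rule, for instance, falls under case (i). Conversely, the community rule that shows the theorem to be sharp is only claimed to satisfy {\sf Mon}. We leave open how much further the threshold falls when the remaining seven axioms are imposed.

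\end{document}
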